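\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{Perception-Based Control with Conformal Coverage below One Half:\\ The Critical Exponent for Accessible Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control from a learned perception map whose estimate, at every state, is within distance $E$ of the truth with probability at least $\gamma$. Safety guarantees based on conformal prediction typically need the coverage $\gamma$ to be close to one. We ask how small it can be. We assume known, noise-free, real analytic dynamics that satisfy the Lie algebra rank condition. Readings can be taken arbitrarily fast, and their unknown distribution depends on the current state only. We attach to the dynamics an integer $d$ between zero and the state dimension. If $d\ge1$, the coverage needed to locate the state to a fixed small accuracy in a fixed short time is, in the worst case, of order $E^d$ up to a polylogarithmic factor. If $d=0$, which means that the dynamics have a local symmetry, the threshold is one half. For $d\ge1$, a precise sensor may thus be wrong almost all the time, with errors that depend adversarially on the state. Given a measurement robust control barrier function with a compact safe set, coverage of the same order yields finite-horizon safety with high probability from interior initial states. We compute $d$ for all controllable linear systems and for the pendulum, where it suffices to beat blind guessing by a polylogarithmic factor.
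\end{abstract}

\section{Introduction}

Learned perception maps turn images or LiDAR scans into state estimates, and their errors are hard to model. Yang, Pappas, Mangharam, and Lindemann \cite{yang} summarize these errors by two numbers obtained from conformal prediction: a radius $E$, and a coverage $\gamma=1-\alpha$ that is valid throughout the workspace. Their sampled-data controller is safe over $M$ sampling intervals with probability at least $\gamma^M$.

This bound is informative only if $\gamma$ is near one. Voting over repeated readings handles any $\gamma>1/2$. Below one half, voting fails, because a false trajectory can collect more votes than the true one. This is the regime of a perception map that is precise when it recognizes a scene but usually confuses it with other scenes.

The sensor model of \cite{yang} has a feature that voting does not use. The noise distribution may depend on the state in any way, but it depends on nothing else. In particular, the sensor does not know by which input the state was reached, whereas the controller does. In this paper, we ask how little coverage is enough when the controller exploits this.

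We answer the question for known real analytic dynamics that satisfy the Lie algebra rank condition, without process noise and with arbitrarily fast sampling. Our contributions are as follows.
\begin{itemize}
\item We define an integer $d\in\{0,\dots,n\}$ from the dynamics, where $n$ is the state dimension. Coverage of order $E^d$, or coverage $1/2$ if $d=0$, can leave two distinct states indistinguishable for a short time (Proposition~\ref{prop:lower}).
\item For $d\ge 1$, we show that coverage $E^d\,\mathrm{polylog}(1/(E\delta))$ suffices to locate the state in a compact set to any fixed accuracy with probability $1-\delta$ (Theorem~\ref{thm:loc}). The estimator adds a small random dither to the input and knows nothing about the sensor except $E$ and $\gamma$.
\item We combine the estimator with the safety filter of \cite{yang}. For compact safe sets and interior initial states, the horizon enters the required coverage only polylogarithmically (Theorem~\ref{thm:safe}).
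\item We show that a controllable linear system has $d=0$, $1$, or $2$, depending on its spectrum, and that the pendulum has $d=n=2$ (Proposition~\ref{prop:ex}).
\end{itemize}

\section{Related Work}

\textbf{Safe control under estimation error:} Measurement robust control barrier functions (MR-CBFs) were introduced in \cite{dean} for errors with a known deterministic bound. Other robust barrier conditions appear in \cite{nanayakkara,duality}. Uniform error bounds for learned perception maps are derived in \cite{deanrecht}. We use an MR-CBF without modification.

\textbf{Conformal prediction for perception:} Our model and question come from \cite{yang}; see \cite{survey} for a survey. Later work makes the radius depend on the state \cite{waite,suganda} or combines it with barrier-value functions \cite{jahanshahi}. These analyses count every miscoverage as a possible violation, so a small risk requires high coverage. We are not aware of an earlier result that determines the least sufficient coverage for systems without symmetries.

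\textbf{Estimation when most data are wrong:} Boosting a success probability above one half is classical \cite{hsu}. Below one half, one generally settles for a list of candidates \cite{charikar}. Similarly, secure state estimation requires that fewer than half of the sensors be attacked \cite{fawzi}, and beyond that limit all plausible states must be kept safe together \cite{severe}. The closest idea to ours is dynamic watermarking \cite{mo,watermark}, in which a private random input exposes sensors that lie. There the attacker has memory and the aim is detection. Here the sensor has no memory, and we recover the state.

\textbf{Observability and testing:} For a known analytic output map, indistinguishable states and quotient systems are well understood \cite{hermann}, and a generic input distinguishes all distinguishable states \cite{universal}. Our output law is unknown, but $d$ is defined in the same spirit. It is also analogous to the common part of two random variables \cite{gacs}. Our proof borrows the hybrid argument from cryptography \cite{goldwasser} and selection by pairwise tests from density estimation \cite{devroye}.

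\section{Preliminaries and Problem Formulation}

We write $\|\cdot\|$ for the Euclidean norm, $\vol$ for Lebesgue measure, $\T^k$ for the torus $(\R/2\pi\mathbb{Z})^k$, and $e^{sZ}$ for the time-$s$ flow of a vector field $Z$.

\subsection{System Model}

The plant evolves on an open set $\Omega\subseteq\R^n$ according to
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)u=:F(x,u),\qquad u\in\Uset,
\end{align}
where $\Uset\subset\R^m$ is compact and convex with nonempty interior. For a given input, $x_a(t)$ is the solution starting at $a$. Let $\mathfrak{L}$ be the real Lie algebra generated by $f$ and the columns of $g$.

\begin{myass}\label{ass:dyn}
The functions $f$ and $g$ are known and real analytic, and $\{X(x):X\in\mathfrak{L}\}=\R^n$ for every $x\in\Omega$.
\end{myass}

This is the usual rank condition for accessibility. As in \cite{yang}, a \emph{reading} at state $x$ is $\hat x=\hat q(p(x,w))$, where $p$ is the sensor map, $\hat q$ is the perception map, and $w\sim\mathcal{D}_x$ is noise. Only the law $P_x$ of $\hat x$ matters here. We call the Markov kernel $x\mapsto P_x$ the \emph{sensor}.

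\begin{myass}\label{ass:cov}
Given the entire past, a reading taken at time $t$ has law $P_{x(t)}$. For known $E$ and $\gamma$,
\begin{align}\label{eq:cov}
P_x\big(\|\hat x-x\|\le E\big)\ge\gamma\qquad\text{for all }x\in\Omega.
\end{align}
\end{myass}

We assume no continuity in $x$. The sensor may be chosen with knowledge of our algorithm, though not of its random numbers.

\begin{remark}
The grid calibration of \cite{yang} certifies \eqref{eq:cov} for $\gamma\le 1/2$ as follows. Suppose that $\Omega$ is bounded, that $\mathcal{D}_x$ does not depend on $x$, and that $p(\cdot,w)$ and $\hat q$ have Lipschitz constants $\mathcal{L}_p$ and $\mathcal{L}_{\hat q}$. Take $N$ readings at each point $x_j$ of an $\epsilon$-net, and let $\bar E_j$ be the $\lceil2\gamma N\rceil$th smallest error. By the Chernoff bound, $\bar E_j$ falls below the $\gamma$-quantile at $x_j$ with probability at most $e^{-\gamma N/3}$. If this happens for no $j$, then \eqref{eq:cov} holds with $E=\max_j\bar E_j+(\mathcal{L}_p\mathcal{L}_{\hat q}+1)\epsilon$.
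\end{remark}

\subsection{Localization and Safety Problems}

A \emph{scheme} chooses inputs and reading times causally, possibly at random. It takes finitely many readings in bounded time, with no limit on their rate.

\begin{myprob}\label{prob:loc}
Let $\X\subset\Omega$ be compact, and let $\rho,\sigma,\delta>0$. Find a scheme that stops by time $\sigma$ and, with probability at least $1-\delta$, outputs a point within distance $\rho$ of the current state. This must hold for every $x(0)\in\X$ and every sensor satisfying Assumption~\ref{ass:cov}.
\end{myprob}

\begin{myprob}\label{prob:safe}
Let $h$ be continuously differentiable, let $\Cset=\{h\ge0\}\subset\Omega$ be compact, and let $r_0,T,\delta>0$. Find a scheme with $\Prob(x(t)\in\Cset,\ \forall t\in[0,T])\ge1-\delta$. This must hold for every $x(0)$ at distance at least $r_0$ from $\R^n\setminus\Cset$ and every sensor satisfying Assumption~\ref{ass:cov}.
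\end{myprob}

In both problems, the scheme does not know $x(0)$.

\subsection{Tools from Analytic Geometry}

We use two standard results. The \emph{orbit} of a point under a family of vector fields is the set reached by composing their flows, forward or backward in time.

\begin{mylem}[\cite{nagano,sussmann,krener}]\label{lem:orbit}
Let $Y_1,\dots,Y_p$ be analytic vector fields on an analytic manifold of dimension $N$. The orbit $\mathcal{O}$ of a point $z$ is an immersed analytic submanifold. Its tangent space at each point consists of the values there of the Lie algebra generated by the $Y_i$. If $\ell=\dim\mathcal{O}$, then for some indices $i_1,\dots,i_\ell$, the map $s\mapsto e^{s_1Y_{i_1}}\circ\dots\circ e^{s_\ell Y_{i_\ell}}(z)$ has rank $\ell$ at points $s$ arbitrarily close to $0$.
\end{mylem}

The last statement also holds for the composition of flows along the list $Y_1,\dots,Y_p$ repeated $N$ times, since unneeded times can be set to zero.

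A set is \emph{definable} if it is built from semialgebraic sets and graphs of analytic functions, restricted to compact boxes in their domains, by finitely many Boolean operations, products, and projections. A function is definable if its graph is.

\begin{mylem}[\cite{bm,vdd}]\label{lem:tame}
(i) If $S\subseteq\R^{p}\times\R^{q}$ is definable, the number of connected components of $\{z:(\lambda,z)\in S\}$ is bounded uniformly in $\lambda$.
(ii) If $\phi$ and $\psi$ are continuous definable functions on a compact set and $\phi^{-1}(0)\subseteq\psi^{-1}(0)$, then $|\phi|\ge c|\psi|^{Q}$ for some $c,Q>0$.
\end{mylem}

\section{Safe Perception-Based Control with Low Coverage}

We first identify what can prevent localization. We then show that, up to logarithms, nothing else does, and finally close the loop.

\subsection{Twin States and the Critical Exponent}

\begin{mydef}\label{def:twins}
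Distinct states $a,b\in\Omega$ are \emph{twins of defect} $r\in\{0,\dots,n\}$ if there are $t_0>0$ and analytic submersions $\kappa_a,\kappa_b$ into $\R^{n-r}$, defined near $a$ and $b$ respectively, such that
\begin{align}\label{eq:twins}
\kappa_a(x_a(t))=\kappa_b(x_b(t)),\qquad 0\le t\le t_0,
\end{align}
whenever both solutions are driven by the same piecewise constant input in $\Uset$. The \emph{critical exponent} $d$ is the smallest defect of any pair of twins in $\Omega$.
\end{mydef}

In suitable local coordinates, twins of defect $r$ respond identically in all but $r$ coordinates. Any two distinct states are twins of defect $n$. Defect zero means that a local change of coordinates carries the trajectories from $a$ to those from $b$, which we call a \emph{local symmetry}.

\begin{mypro}\label{prop:lower}
Let Assumption~\ref{ass:dyn} hold, and let $a,b$ be twins of defect $d$. There are $c,\rho_1,\sigma_1>0$, with $c=1/2$ if $d=0$, and a sensor with the following properties. It satisfies \eqref{eq:cov} with $\gamma=cE^d$ for every $E\in(0,1]$. Every scheme that stops by time $\sigma_1$, even one that knows the sensor, errs by more than $\rho_1$ with probability at least $1/2$ from one of the initial states $a,b$.
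\end{mypro}
\begin{proof}
See Appendix.
\end{proof}

\subsection{State Estimation by Random Probing}

Suppose now that $d\ge1$. A natural idea is to dither the input and discard candidate trajectories that receive too few votes. This does not reach the exponent $d$. For the forced harmonic oscillator, two trajectories under the same input stay at a constant distance $R$. Let the sensor report the truth with probability $\gamma$, and otherwise a uniform point on the circle of radius $R$ around it. The false trajectory then gets a share of order $E$ of the votes under every input, and it outvotes the truth when $\gamma\ll E$. Yet this system has $d=2$ by Proposition~\ref{prop:ex}.

We therefore test a second property of the true state: two inputs that take it to the same place produce the same distribution of readings.

\textbf{Setup:} Fix $\X$, $\rho$, and a dither amplitude $\eta\in(0,1]$. Let $\X^+\subset\Omega$ be a finite union of closed balls that contains $\X$ in its interior, and let $\Uset^+\supseteq\Uset$ be a closed ball. Choose $\sigma_0\le1$ so small that the following hold.
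\begin{itemize}
\item Compositions of flows of $F(\cdot,v)$, $v\in\Uset^+$, that start in $\X^+$ and have total absolute duration at most $2\sigma_0$ stay in a compact subset of $\Omega$. Let $\bar F$ bound $\|F\|$ there.
\item Up to time $\sigma_0$, solutions from $\X$ stay in $\X^+$. Under a common input, their distances change by a factor between $1/2$ and $2$.
\end{itemize}
Fix affinely independent $w_0,\dots,w_m\in\Uset$, and put $k=2n(m+1)$ and $\tau_0=\sigma_0/(3k+1)$. For a base input $u$, define
\[
v_j=(1-\eta)u+\eta\, w_{j\bmod(m+1)},\qquad j=1,\dots,k.
\]

\textbf{One probing step:} Let $\tau\in(0,\tau_0]$. Draw $\theta$ uniformly from $\T^k$, and apply $v_1,\dots,v_k$ in turn, holding $v_j$ for time $\tau(2+\sin\theta_j)$. Let $\Psi_a(\theta)$ be the state reached in this way from $a$. Then hold $u$ for time $\min\{\tau,E/\bar F\}$, and during that time take $W=\lceil24/\gamma\rceil$ equally spaced readings $\hat x_1,\dots,\hat x_W$. Summarize them by the capped vote count
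\begin{align}\label{eq:votes}
\varphi(z)=\min\Big\{1,\ \frac{2}{\gamma W}\sum_{l=1}^W\chi\big(\|z-\hat x_l\|/E\big)\Big\},
\end{align}
where $\chi$ equals $1$ on $[0,2]$, equals $0$ on $[3,\infty)$, and is affine in between.

\textbf{Comparing two candidates:} For $J\subseteq\{1,\dots,k\}$ with $|J|=n+1$, define a vector field $V_J^a$ on $\T^k$ by its action on scalar functions $\psi$:
\begin{align}\label{eq:fields}
V_J^a\psi=\det\frac{\partial(\psi,\Psi_a)}{\partial\theta_J}.
\end{align}
This field annihilates each component of $\Psi_a$. It is divergence free by the Piola identity, because its coefficients form a row of the cofactor matrix of a Jacobian. Its flow therefore changes $\theta$ while preserving both the endpoint from $a$ and the uniform distribution.

Given $a,b\in\X^+$, list all fields $V_J^a$ and then all fields $V_J^b$. Let $Z_1,\dots,Z_L$ be this list repeated $k$ times, and let $I_a$ be the set of positions occupied by the fields $V_J^a$. For $0\le j\le L$, set
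\begin{align}
\Gamma_j(\theta,s)&=\Psi_a\big(e^{s_1Z_1}\circ\dots\circ e^{s_jZ_j}(\theta)\big),\qquad
q_j=\int_{[0,1]^L}\varphi(\Gamma_j(\theta,s))\,ds,\nonumber\\
D(a,b)&=q_0+\sum_{j\in I_a}(q_j-q_{j-1})=q_L-\sum_{j\notin I_a}(q_j-q_{j-1}).\label{eq:score}
\end{align}
The flows $e^{s_jZ_j}$ are only computed. They are not applied to the plant.

The first sum in \eqref{eq:score} has mean zero if the true state is $a$, and the second has mean zero if it is $b$. Also, $q_0=\varphi(\Psi_a(\theta))$ is likely to equal one if the true state is $a$. It remains to show that $q_L$ is small on average, whatever the sensor reports. The next lemma gives this by showing that $\Gamma_L$ spreads over at least $d$ dimensions.

\begin{mylem}\label{lem:spread}
Let Assumption~\ref{ass:dyn} hold and $d\ge1$. There are $C_0,Q>0$ with the following property. For all $a,b\in\X^+$ with $\|a-b\|\ge\rho/16$, all $u\in\Uset^+$, and all $\tau\in(0,\tau_0]$, there is a Borel set $G\subseteq\T^k\times[0,1]^L$ of uniform probability at least $9/10$ such that
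\begin{align}\label{eq:spread}
\vol\{s:(\theta,s)\in G,\ \|\Gamma_L(\theta,s)-z\|\le r\}\le C_0\,r^d\tau^{-Q}
\end{align}
for all $\theta\in\T^k$, $z\in\R^n$, and $r>0$.
\end{mylem}
\begin{proof}
See Appendix.
\end{proof}

\begin{mylem}\label{lem:duel}
In the setting of Lemma~\ref{lem:spread}, let $u\in\Uset$ and let Assumption~\ref{ass:cov} hold with $\gamma\ge20\,C_0(3E)^d\tau^{-Q}$. Then $\mathbb{E}[D(a,b)]\ge4/5$ if the step starts at $a$, and $\mathbb{E}[D(a,b)]\le1/5$ if it starts at $b$.
\end{mylem}
\begin{proof}
See Appendix.
\end{proof}

\textbf{The estimator:} Run $K$ steps with independent angles and $\tau=\sigma/((3k+1)K)$. This takes a time between $\sigma/4$ and $\sigma$. Let $D_i$ be the score \eqref{eq:score} of step $i$. Let $\Phi_i(x)$ be the state at the start of step $i$ that the applied input would produce from $x(0)=x$. Put
\[
S(x,x')=\frac1K\sum_{i=1}^K D_i\big(\Phi_i(x),\Phi_i(x')\big).
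\]
Take a finite $\epsilon$-net $\bar\X\subseteq\X$. Call $x\in\bar\X$ a \emph{winner} if $S(x,x')>1/2$ for every $x'\in\bar\X$ with $\|x-x'\|\ge\rho/4$. Choose a winner, or any net point if there is none. Propagate it through \eqref{eq:sys} to the current time and output the result.

\begin{mythm}\label{thm:loc}
Let Assumption~\ref{ass:dyn} hold and $d\ge1$. There are $C,Q>0$, depending only on the system, $\X$, $\rho$, and $\eta$, with the following property. Let $E,\delta\in(0,1/2]$, $\sigma\in(0,\sigma_0]$, and
\begin{align}\label{eq:main}
\gamma\ \ge\ C\,E^d\Big(\frac1\sigma\log\frac1{E\delta}\Big)^{Q}.
\end{align}
Then, for suitable $K$ and $\epsilon$ and every base input $u\in\Uset$, the estimator solves Problem~\ref{prob:loc}. It takes at most $C\gamma^{-1}\log(1/(E\delta))$ readings, and its inputs stay within $\eta\operatorname{diam}\Uset$ of $u$.
\end{mythm}
\begin{proof}
See Appendix.
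\end{proof}

\begin{mycor}\label{cor:threshold}
Let Assumption~\ref{ass:dyn} hold, and let $\X$ contain twins of defect $d$. Fix $\delta\in(0,1/2)$ and sufficiently small $\rho,\sigma>0$. Let $\gamma^*(E)$ be the infimum of the coverages for which Problem~\ref{prob:loc} is solvable. There are $c,C,Q>0$ such that, for all small $E>0$,
\[
cE^d\le\gamma^*(E)\le CE^d\log^Q(1/E)\quad\text{if }d\ge1,\qquad\qquad\gamma^*(E)=\tfrac12\quad\text{if }d=0.
\]
\end{mycor}
\begin{proof}
See Appendix.
\end{proof}

Proposition~\ref{prop:lower} applies to schemes that know the sensor. Full knowledge of the sensor would therefore lower the worst-case threshold by at most a polylogarithmic factor.

\begin{remark}
It is essential that the sensor does not see past inputs. If it did, it could simulate both $x_a$ and $x_b$ and report each with probability $1/2$. No scheme could then work at coverage $1/2$, whatever the value of $d$.
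\end{remark}

\subsection{Sampled-Data Controller}

Let $\Delta>0$, and suppose that the closed $\Delta$-neighborhood $\Cset_\Delta$ of $\Cset$ lies in $\Omega$. Let $\beta$ be strictly increasing with $\beta(0)=0$. Let $\mathcal{L}_1>0$ be the sum of Lipschitz constants of $L_fh$ and $\beta\circ h$ on $\Cset_\Delta$, and let $\mathcal{L}_2$ be a Lipschitz constant of $L_gh$ there. Following \cite{dean,yang}, we call $h$ an \emph{MR-CBF with radius $\Delta$} if, for every $\hat x\in\Cset_\Delta$, some $u\in\Uset$ satisfies
\begin{align}\label{eq:mrcbf}
L_fh(\hat x)+L_gh(\hat x)u+\beta(h(\hat x))\ge(\mathcal{L}_1+\mathcal{L}_2\|u\|)\Delta.
\end{align}

The controller runs the estimator repeatedly with $\X=\Cset$ and $\rho=\Delta/4$. The first run uses any base input. Each later run uses the input closest to a nominal input among those that satisfy \eqref{eq:mrcbf} at the previous output $\hat x$. If $\hat x\notin\Cset_\Delta$, it uses any base input.

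\begin{mythm}\label{thm:safe}
Let Assumption~\ref{ass:dyn} hold, let $d\ge1$, and let $h$ be an MR-CBF with radius $\Delta$ and compact safe set $\Cset$. For every $r_0>0$ there are $C,Q>0$, independent of $E$, $\delta$, and $T$, with the following property. If $E,\delta\in(0,1/2]$ and
\[
\gamma\ \ge\ C\,E^d\log^Q\frac{1+T}{E\delta},
\]
then the controller, with suitable parameters, solves Problem~\ref{prob:safe}.
\end{mythm}
\begin{proof}
See Appendix.
\end{proof}

Under these assumptions, any fixed positive coverage gives any desired safety probability over any finite horizon, provided that the radius $E$ at that coverage is small enough.

\section{Examples}

\begin{mypro}\label{prop:ex}
The critical exponent has the following values.
\begin{enumerate}
\item[(i)] If $f$ and $g$ are invariant under all translations along some direction, then $d=0$.
\item[(ii)] Let $\dot x=Ax+Bu$ be controllable. Then $d=0$ if $A$ is singular, $d=1$ if $A$ is invertible and has a real eigenvalue, and $d=2$ if $A$ has no real eigenvalue.
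\item[(iii)] The pendulum $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$ on $(-\pi,\pi)\times\R$ has $d=2$.
\end{enumerate}
The systems in (ii) and (iii) satisfy Assumption~\ref{ass:dyn}.
\end{mypro}
\begin{proof}
See Appendix.
\end{proof}

\textbf{Vehicles:} Case (i) includes the unicycle and the position dynamics of the F1/10 model in \cite{yang}. For these systems, worst-case localization needs coverage above one half.

\textbf{Pendulum:} On a bounded domain, a sensor that ignores the state and guesses uniformly already has coverage of order $E^n$. For the pendulum and the harmonic oscillator, a polylogarithmic factor more is enough.

\textbf{Sharpness for safety:} Proposition~\ref{prop:lower} concerns localization. Safety can be easier, for instance if the system can stand still. However, the exponent in Theorem~\ref{thm:safe} cannot be improved in general. Consider $\dot x=x+u$ in $\R^n$ with $\|u\|\le3$, so that $d=1$. Take $\Omega=\{\|x\|<2\}$, $h(x)=(1-\|x\|^2)/2$, and $\beta(s)=s$. With $u=-2\hat x$, the left side of \eqref{eq:mrcbf} is $(1+\|\hat x\|^2)/2$, so $h$ is an MR-CBF for small $\Delta$.

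Let the sensor replace the first coordinate by a uniform draw from $[-3,3]$ and report the others exactly. Its coverage on $\Omega$ is $E/3$ for $E\le1$. Under a common input, the solutions from $\pm(1/2,0,\dots,0)$ differ only in the first coordinate, and they differ there by $e^t$. With shared random numbers, any scheme thus sees the same readings and applies the same input in both runs. After time $\log2$, at least one run has left $\Cset$. Hence Problem~\ref{prob:safe} has no solution for $\gamma\le E/3$, $r_0\le1/2$, $T>\log2$, and $\delta<1/2$.

\section{Conclusion}

For accessible analytic systems, the coverage needed for fast localization is governed by one integer, which measures how closely two distinct states can imitate each other. The threshold is one half when there is a local symmetry, and $E^{d}$ up to logarithms otherwise. In the second case, the same coverage suffices for safety with an MR-CBF on a compact safe set.

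These results describe what is possible in principle. The constants $C$ and $Q$ are not explicit, and we do not know the optimal logarithmic factor. The estimator is computationally expensive, needs an exact model, and samples in fast bursts. Bounded sampling rates and process noise are left for future work.

\begin{thebibliography}{99}\small
\bibitem{yang} S. Yang, G. J. Pappas, R. Mangharam, and L. Lindemann, ``Safe perception-based control under stochastic sensor uncertainty using conformal prediction,'' in \emph{IEEE CDC}, 2023. arXiv:2304.00194.
\bibitem{dean} S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, ``Guaranteeing safety of learned perception modules via measurement-robust control barrier functions,'' arXiv:2010.16001, 2020.
\bibitem{nanayakkara} R. Nanayakkara, A. D. Ames, and P. Tabuada, ``Safety under state uncertainty: Robustifying control barrier functions,'' arXiv:2508.17226, 2025.
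\bibitem{duality} X. Tan, R. Nanayakkara, P. Tabuada, and A. D. Ames, ``A duality-based optimization formulation of safe control design with state uncertainties,'' arXiv:2603.26999, 2026.
\bibitem{deanrecht} S. Dean and B. Recht, ``Certainty equivalent perception-based control,'' arXiv:2008.12332, 2020.
\bibitem{survey} L. Lindemann, Y. Zhao, X. Yu, G. J. Pappas, and J. V. Deshmukh, ``Formal verification and control with conformal prediction,'' arXiv:2409.00536, 2024.
\bibitem{waite} T. Waite, Y. Geng, T. Turnquist, I. Ruchkin, and R. Ivanov, ``State-dependent conformal perception bounds for neuro-symbolic verification of autonomous systems,'' arXiv:2502.21308, 2025.
\bibitem{suganda} R. R. Suganda and B. Hu, ``Formation-aware adaptive conformalized perception for safe leader-follower multi-robot systems,'' arXiv:2603.08958, 2026.
\bibitem{jahanshahi} N. Jahanshahi and M. Chen, ``Control barrier--value functions under partial observability: Safety guarantees via conformal prediction,'' arXiv:2608.13819, 2026.
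\bibitem{hsu} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{charikar} M. Charikar, J. Steinhardt, and G. Valiant, ``Learning from untrusted data,'' in \emph{ACM STOC}, 2017.
\bibitem{fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{severe} X. Tan, P. Ong, P. Tabuada, and A. D. Ames, ``Safety of linear systems under severe sensor attacks,'' arXiv:2409.08413, 2024.
\bibitem{mo} Y. Mo and B. Sinopoli, ``Secure control against replay attacks,'' in \emph{Allerton Conference}, 2009.
\bibitem{watermark} B. Satchidanandan and P. R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol. 105, 2017.
\bibitem{hermann} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
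\bibitem{universal} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{gacs} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.
\bibitem{goldwasser} S. Goldwasser and S. Micali, ``Probabilistic encryption,'' \emph{J. Comput. Syst. Sci.}, vol. 28, 1984.
\bibitem{devroye} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{nagano} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol. 18, 1966.
\bibitem{sussmann} H. J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol. 180, 1973.
\bibitem{krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
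\bibitem{bm} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, 1988.
\bibitem{vdd} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\end{thebibliography}

\section{Appendix}

\emph{Proof of Proposition~\ref{prop:lower}:}
Subtract a constant so that $\kappa_a(a)=\kappa_b(b)=0$. Complete $\kappa_a$ and $\kappa_b$ to charts $\xi_a=(\kappa_a,\zeta_a)$ and $\xi_b=(\kappa_b,\zeta_b)$ centered at $a$ and $b$. For small $r$, the sets $N_a=\xi_a^{-1}([-r,r]^n)$ and $N_b=\xi_b^{-1}([-r,r]^n)$ are disjoint and compact.

Outside $N_a\cup N_b$, let the sensor be exact. At $x\in N_a$ put $v=\kappa_a(x)$, and at $x\in N_b$ put $v=\kappa_b(x)$. In both cases, the sensor draws $\zeta$ uniformly from $[-r,r]^d$ and reports $\xi_a^{-1}(v,\zeta)$ or $\xi_b^{-1}(v,\zeta)$, each with probability $1/2$. The inverse charts are Lipschitz, so the coverage is at least $cE^d$ for $E\le1$. If $d=0$, the report is exact with probability $1/2$. This sensor fits the model of \cite{yang} with $p(x,w)=x+w$ and $\hat q$ the identity.

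Choose $\sigma_1\le t_0$ so that $x_a(t)\in N_a$ and $x_b(t)\in N_b$ for all inputs and all $t\le\sigma_1$. By approximation in $L^1$, \eqref{eq:twins} holds on $[0,\sigma_1]$ for all measurable inputs. Run a scheme from $a$ and from $b$, sharing the random numbers of the scheme and of the sensor. By induction on the readings, the two runs have the same inputs, readings, and output. If $\rho_1<\operatorname{dist}(N_a,N_b)/2$, this output errs by more than $\rho_1$ in at least one run. The two error probabilities thus sum to at least one. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:spread}:}
Write $\lambda=(a,b,u,\tau)$. Let $\Lambda$ be the compact semialgebraic set given by $a,b\in\X^+$, $\|a-b\|\ge\rho/16$, $u\in\Uset^+$, and $0\le\tau\le\tau_0$. Vector fields on the torus are complete, and analytic flows depend analytically on parameters. Hence $\Gamma_L$ is jointly analytic in $(\lambda,\theta,s)$ near $\Lambda\times\T^k\times\R^L$.

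\emph{Step 1: if $\tau>0$, then $\partial_s\Gamma_L$ has rank at least $d$ somewhere.}
The inputs $v_1,\dots,v_{m+1}$ are affinely independent. Hence the fields $F_j=F(\cdot,v_j)$ have the same real linear span as $f$ and the columns of $g$. Let $\mathcal{O}$ be the orbit of $(a,b)$ in $\Omega\times\Omega$ under the doubled fields $(F_j,F_j)$. By Lemma~\ref{lem:orbit}, its tangent space at $(y,y')$ is $\{(X(y),X(y')):X\in\mathfrak{L}\}$. By Assumption~\ref{ass:dyn}, both projections $\mathcal{O}\to\Omega$ are submersions.

Regard the pair of endpoints from $a$ and $b$ as a function of the $k$ holding times in $(-4\tau_0,4\tau_0)^k$. It is an analytic map into $\mathcal{O}$. The list of doubled fields is repeated $2n$ times, so by Lemma~\ref{lem:orbit} this map has rank $\dim\mathcal{O}$ somewhere. By analyticity, it has this rank on a dense open set. Since $\theta\mapsto(\tau(2+\sin\theta_j))_j$ is a local diffeomorphism wherever no $\cos\theta_j$ vanishes, $(\Psi_a,\Psi_b)$ is a submersion into $\mathcal{O}$ on a nonempty open set $\Theta\subseteq\T^k$. On $\Theta$, both $\Psi_a$ and $\Psi_b$ have rank $n$.

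On $\Theta$, the fields $V_J^a$ span $\ker\partial_\theta\Psi_a$. Indeed, if the columns indexed by $I$ give a nonzero $n\times n$ minor, then the $k-n$ vectors $V^a_{I\cup\{j\}}$, $j\notin I$, are independent and lie in the kernel. The same holds for $b$.

Let $\mathcal{V}(\theta)$ be the space of values at $\theta$ of the Lie algebra generated by all $V_J^a$ and $V_J^b$. Choose $\theta^*\in\Theta$ at which $\ell=\dim\mathcal{V}$ is maximal. Near $\theta^*$, $\mathcal{V}$ is an involutive analytic distribution of constant rank. By the Frobenius theorem, $\mathcal{V}=\ker\partial_\theta\iota$ for a local analytic submersion $\iota$ into $\R^{k-\ell}$. Since $\mathcal{V}$ contains both kernels, $\iota$ is locally constant on the fibers of $\Psi_a$ and on those of $\Psi_b$. Thus, near $\theta^*$,
\[
\iota=\kappa\circ\Psi_a=\kappa'\circ\Psi_b,
\]
where $\kappa$ and $\kappa'$ are analytic submersions defined near $a^*=\Psi_a(\theta^*)$ and $b^*=\Psi_b(\theta^*)$.

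Because $(\Psi_a,\Psi_b)$ is a submersion, $\kappa(y)=\kappa'(y')$ holds on a neighborhood of $(a^*,b^*)$ in $\mathcal{O}$. The doubled fields of all inputs in $\Uset$ are tangent to $\mathcal{O}$, and $\Uset$ is bounded. Pairs of solutions from $(a^*,b^*)$ therefore stay in this neighborhood for a time $t_0>0$ that does not depend on the input. Also $a^*\ne b^*$, since flows are injective. So $a^*$ and $b^*$ are twins of defect $n-k+\ell$, and Definition~\ref{def:twins} gives $n-k+\ell\ge d$.

Finally, apply Lemma~\ref{lem:orbit} on $\T^k$. At points $s$ arbitrarily close to $0$, the differential of $s\mapsto e^{s_1Z_1}\circ\dots\circ e^{s_LZ_L}(\theta^*)$ has image $\mathcal{V}$. Near $\theta^*$, the space $\mathcal{V}$ contains the $(k-n)$-dimensional kernel of $\partial_\theta\Psi_a$. Hence $\partial_s\Gamma_L(\theta^*,s)$ has rank $\ell-(k-n)\ge d$.

\emph{Step 2: a uniform lower bound on the minors.}
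Let $H_\lambda(\theta,s)$ be the sum of the squares of all $d\times d$ minors of $\partial_s\Gamma_L$. For $\tau>0$, Step 1 and analyticity show that $H_\lambda$ does not vanish identically on any nonempty open set. Rescale $\theta$ so that $(\theta,s)$ ranges over $[0,1]^N$, where $N=k+L$. For $\omega,\varrho>0$, define
\[
A_0=\{y\in[0,1]^N:H_\lambda(y)<\omega\},\qquad A_i=\{y:y+[0,\varrho]\mathbf{e}_i\subseteq A_{i-1}\},\quad i=1,\dots,N,
\]
where $\mathbf{e}_i$ is the $i$th coordinate vector. These sets form definable families with parameters $(\lambda,\omega,\varrho)$. By Lemma~\ref{lem:tame}(i), every line parallel to $\mathbf{e}_i$ meets $A_{i-1}$ in at most $M$ intervals or points, where $M\ge 1$ is independent of the parameters. Passing to $A_i$ removes length at most $\varrho$ from each of them. Hence $\vol A_i\ge\vol A_{i-1}-M\varrho$. Fix $\varrho=1/(10MN)$. If $\vol A_0>1/10$, then $A_N$ is nonempty, so $A_0$ contains a cube $y+[0,\varrho]^N$.

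Let $\bar H(\lambda,y)$ be the average of $H_\lambda$ over $y+[0,\varrho]^N$. This function is analytic near $\Lambda\times[0,1-\varrho]^N$, and on that set it vanishes only where $\tau=0$. By Lemma~\ref{lem:tame}(ii), $\bar H\ge c\tau^{2Q}$ for some $c,Q>0$. For $\omega=c\tau^{2Q}$, the set $A_0$ therefore contains no such cube, and so $\vol A_0\le1/10$. We take $G=\{H_\lambda\ge c\tau^{2Q}\}$.

\emph{Step 3: the volume bound.}
At each point of $G$, some $d\times d$ minor of $\partial_s\Gamma_L$ has absolute value at least $c'\tau^Q$. Consider one minor, with rows $R$ and columns $I$, and the part of $G$ on which it satisfies this bound. Fix $\theta$ and the coordinates of $s$ outside $I$. Consider the map from $[0,1]^d$ to $\R^d$ that sends $s_I$ to the coordinates of $\Gamma_L$ indexed by $R$.

A point at which the minor is nonzero is isolated in its fiber. By Lemma~\ref{lem:tame}(i), each fiber has at most $M'$ such points, uniformly in all parameters. If $\|\Gamma_L-z\|\le r$, the image lies in a fixed cube of volume $(2r)^d$. By the area formula, the corresponding points $s_I$ have volume at most $M'(2r)^d/(c'\tau^Q)$. Integrating over the remaining coordinates of $s$ and summing over the minors gives \eqref{eq:spread}. \qed

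\medskip
\emph{Proof of Lemma~\ref{lem:duel}:}
Let $x\in\{a,b\}$ be the true starting state. The readings are taken under the fixed input $u$, at fixed delays after the state $\Psi_x(\theta)$ is reached. By Assumption~\ref{ass:cov}, the law of $\varphi$ given $\theta$ depends on $\theta$ only through $\Psi_x(\theta)$.

Suppose that $Z_j$ is one of the fields $V_J^x$. Its flow preserves both $\Psi_x$ and the uniform distribution. Hence $(e^{tZ_j}(\theta),\varphi)$ has the same law as $(\theta,\varphi)$ for every $t$. Viewing $q_j$ as a function of $(\theta,\varphi)$, we have
\[
q_j(\theta,\varphi)=\int_0^1q_{j-1}\big(e^{tZ_j}(\theta),\varphi\big)\,dt,
\]
and so $\mathbb{E}[q_j]=\mathbb{E}[q_{j-1}]$. By \eqref{eq:score}, $\mathbb{E}[D(a,b)]$ equals $\mathbb{E}[q_0]$ if $x=a$, and equals $\mathbb{E}[q_L]$ if $x=b$.

Let $x=a$. The state moves by at most $E$ while the readings are taken. Given $\theta$, the readings are independent, and each is within $2E$ of $\Psi_a(\theta)$ with probability at least $\gamma$. By the Chernoff bound, at least $\gamma W/2$ of them are this close, except with probability $e^{-\gamma W/8}\le e^{-3}$. In that case $q_0=1$. Hence $\mathbb{E}[q_0]\ge4/5$.

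Let $x=b$. We use $\varphi\le1$ outside $G$. On $G$, we apply \eqref{eq:spread} with $z=\hat x_l$ and $r=3E$ to each term of \eqref{eq:votes}. For every $\theta$ and all values of the readings, this gives
\[
q_L\le\vol\{s:(\theta,s)\notin G\}+\frac2\gamma\,C_0(3E)^d\tau^{-Q}.
\]
The first term has mean at most $1/10$. The second is at most $1/10$ by hypothesis. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:loc}:}
We take $Q$ from Lemma~\ref{lem:spread} and $C\ge1$, so that \eqref{eq:main} implies $\gamma\ge E^n$. The constants $C_1,C_2,C_3$ below depend only on the system, $\X$, $\rho$, and $\eta$.

The function $\varphi$ is $2/(\gamma E)$-Lipschitz. By compactness, the maps $\Gamma_j$ are Lipschitz in $(a,b)\in\X^+\times\X^+$, uniformly in $u$, $\tau$, $\theta$, and $s\in[0,1]^L$. The maps $\Phi_i$ are $2$-Lipschitz. Hence $S$ is $C_1/(\gamma E)$-Lipschitz in each argument. Set
\[
\epsilon=\min\{\rho/8,\ \gamma E/(10C_1)\},
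\]
and choose the net so that $|\bar\X|\le C_2E^{-n(n+1)}$. Let $K=\lceil C_3\log(1/(E\delta))\rceil$, with $C_3$ so large that
\begin{align}\label{eq:union}
2|\bar\X|\exp\Big(-\frac{K}{50(L+1)^2}\Big)\le\delta.
\end{align}
Since $\tau=\sigma/((3k+1)K)$, condition \eqref{eq:main} with $C$ large enough implies the coverage hypothesis of Lemma~\ref{lem:duel}.

Let $x^*\in\X$ be the true initial state, and fix $x'\in\bar\X$ with $\|x'-x^*\|\ge\rho/8$. The states $\Phi_i(x^*)$ and $\Phi_i(x')$ are determined before step $i$. They lie in $\X^+$ and are at least $\rho/16$ apart. So Lemma~\ref{lem:duel} applies conditionally on the past. The terms of $S(x^*,x')$ have conditional mean at least $4/5$, and those of $S(x',x^*)$ have conditional mean at most $1/5$. All terms are at most $L+1$ in absolute value. By the Azuma--Hoeffding inequality and \eqref{eq:union}, with probability at least $1-\delta$,
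\[
S(x^*,x')>3/5\quad\text{and}\quad S(x',x^*)<2/5\qquad\text{for all such }x'.
\]

Assume that this event occurs, and let $\bar x\in\bar\X$ be within $\epsilon$ of $x^*$. Replacing $x^*$ by $\bar x$ changes $S$ by at most $1/10$. Every $x'\in\bar\X$ with $\|x'-\bar x\|\ge\rho/4$ is at least $\rho/8$ from $x^*$, and therefore
\[
S(\bar x,x')>1/2>S(x',\bar x).
\]
The first inequality shows that $\bar x$ is a winner. The second shows that no such $x'$ is a winner. The chosen winner is thus within $\rho/4+\epsilon\le\rho/2$ of $x^*$, and propagation at most doubles this distance.

The estimator takes $KW$ readings, which gives the stated bound. Its inputs are $u$ and the $v_j$, which lie in $\Uset$ and within $\eta\operatorname{diam}\Uset$ of $u$. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:threshold}:}
The lower bounds follow from Proposition~\ref{prop:lower}, and the upper bound for $d\ge1$ follows from Theorem~\ref{thm:loc}. For $d=0$, the upper bound is the standard majority vote. Let $\gamma>1/2$ and $E\le\rho/4$, and take many readings within time $\min\{\sigma,\rho/(4\bar F)\}$. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of them are within $\rho/2$ of the final state. Output any point with this property. Two majorities share a reading, so the error is at most $\rho$. \qed

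\medskip
\emph{Proof of Theorem~\ref{thm:safe}:}
Choose $\eta\in(0,1]$ and $\sigma\in(0,\sigma_0]$ such that
\[
\eta\,(\operatorname{diam}\Uset)\max_{\Cset}\|L_gh\|\le\mathcal{L}_1\Delta/4,\qquad \bar F\sigma\le\min\{r_0,\Delta/4\}.
\]
Each run lasts at least $\sigma/4$, so at most $1+4T/\sigma$ runs start in $[0,T]$. Give each run the risk $\delta'=\delta/(1+4T/\sigma)$. For $C$ large enough, our hypothesis implies \eqref{eq:main} with $\delta'$ in place of $\delta$. Conditionally on the past, a run that starts in $\Cset$ errs by more than $\Delta/4$ with probability at most $\delta'$. Hence, with probability at least $1-\delta$, no run that starts in $\Cset$ by time $T$ makes such an error.

On this event, we show by induction that all these runs stay in $\Cset$. The first does, because $\bar F\sigma\le r_0$. A later run starts in $\Cset$, and the previous output $\hat x$ is within $\Delta/4$ of its initial state. So $\hat x\in\Cset_\Delta$, the base input $u$ satisfies \eqref{eq:mrcbf}, and $\|x(t)-\hat x\|\le\Delta/2$ throughout the run. Let $v$ be the input applied at time $t$. While $x=x(t)\in\Cset$, the Lipschitz bounds give
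\[
L_fh(x)+L_gh(x)v+\beta(h(x))\ge(\mathcal{L}_1+\mathcal{L}_2\|u\|)\frac\Delta2-\frac{\mathcal{L}_1\Delta}{4}>0.
\]
Thus $h(x(t))$ has a positive right derivative whenever it equals zero, and the state cannot leave $\Cset$. \qed

\medskip
\emph{Proof of Proposition~\ref{prop:ex}:}
(i) Let $b=a+v$, where $v\ne0$ is a short vector in the invariant direction. Then $\kappa_a(y)=y-a$ and $\kappa_b(y)=y-b$ satisfy \eqref{eq:twins}.

(ii) The algebra $\mathfrak{L}$ contains the constant fields given by the columns of $A^jB$, so Assumption~\ref{ass:dyn} holds. Let $v=b-a\neq0$ and $\mathcal{K}=\operatorname{span}\{Av,A^2v,\dots\}$. We show that the least defect of the pair $a,b$ is $\dim\mathcal{K}$.

We have $x_b(t)-x_a(t)=e^{At}v\in v+\mathcal{K}$. If $\Pi$ is a surjective linear map with kernel $\mathcal{K}$, then $\kappa_a(y)=\Pi(y-a)$ and $\kappa_b(y)=\Pi(y-b)$ satisfy \eqref{eq:twins}.

Conversely, let $\kappa_a,\kappa_b$ satisfy \eqref{eq:twins}. By controllability, the set of attainable pairs $(t,x_b(t))$ has interior points arbitrarily close to $(0,b)$. By analyticity, $\kappa_a(y-e^{At}v)=\kappa_b(y)$ for all $(t,y)$ near $(0,b)$. Differentiate in $t$ and then put $y=a+e^{At}v$. This gives $\partial\kappa_a(a)Ae^{At}v=0$ for all small $t$. Hence $\mathcal{K}\subseteq\ker\partial\kappa_a(a)$, and the defect is at least $\dim\mathcal{K}$.

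Since $\Omega$ is open, $v$ can have any direction. The space $\mathcal{K}$ is $A$-invariant, and it is zero exactly when $Av=0$. So $d=0$ if $A$ is singular. Otherwise $d$ is the least dimension of a nonzero real invariant subspace. This is $1$ if $A$ has a real eigenvalue and $2$ if it has none.

(iii) Differentiating \eqref{eq:twins} with respect to the holding times shows that all iterated Lie derivatives of $\kappa_a$ along $f$ and $g$ at $a$ agree with those of $\kappa_b$ at $b$. Hence $\partial\kappa_a(a)X(a)=\partial\kappa_b(b)X(b)$ for every $X\in\mathfrak{L}$. The defect is therefore at least $\dim\{X(b):X\in\mathfrak{L},\ X(a)=0\}$.

For the pendulum, $f$ and $g$ are the Hamiltonian fields of $x_2^2/2+\cos x_1$ and $-x_1$. Poisson brackets and linear combinations show successively that $\mathfrak{L}$ contains the Hamiltonian fields of
\[
x_1,\quad x_2,\quad \sin x_1,\quad \cos x_1,\quad x_2^2,\quad x_2\sin x_1,\quad x_2\cos x_1.
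\]
The first two give Assumption~\ref{ass:dyn}. With $z=x-a$, the algebra thus contains the Hamiltonian fields of
\[
z_1-\sin z_1,\qquad (x_2-b_2)(1-\cos z_1),\qquad z_2^2,\qquad z_2\sin z_1.
\]
All four functions have zero gradient at $a$. If $b_1\ne a_1$, the first two have independent gradients at $b$. If $b_1=a_1$ and $b_2\ne a_2$, the last two do. Hence $d=2$. \qed

\end{document}
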